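\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3.75cm,right=3.75cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtcolorbox{panel}[1]{breakable,colback=gray!5,colframe=gray!40!black,title={\textbf{#1}}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rusr}{R_{\mathrm{usr}}}

\title{On a Direct Proof of the Expressivity Floor\\ for Prompt-Conditioned Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that learns of its task through a prompt is limited by the
information the prompt carries. Mguni, Ma and Wang quantify this by an
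\emph{expressivity floor}: $K$ separated tasks and an interface carrying at most
$B$ nats force a risk of at least $\alpha\delta[1-(B+\log 2)/\log K]_+$, where
$\alpha$ is the mass of the tasks and $\delta$ their separation. They reduce
prediction to task identification and then invoke Fano's inequality. We prove the
theorem from the definitions, with a one-line bound on a sum of $K$ numbers and a
single use of Jensen's inequality. There is no decoder or error event, and no use
of Fano's inequality, data processing or the chain rule. Bounding the sum more
carefully gives the best possible floor for $K\ge3$. It is at least
$\alpha\delta(1-B/\log(K-1))$ and is positive for every $B<\log K$.
\end{abstract}

\section{Introduction}

Large language models receive their tasks through prompts, and a prompt may omit
much of what the User intends. Mguni, Ma and Wang~\cite{MMW} study the resulting
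loss of performance. In their model a User describes a latent task, a Prompt
Interpreter rewrites the description, and a Base Solver predicts from what is
left. Their main result \cite[Theorem~1]{MMW} says that if too little information
survives, every solver has risk bounded away from zero.

Their proof follows the standard route to such bounds. It builds a decoder that
guesses the task, shows that wrong guesses are costly, and cites Fano's
inequality to show that wrong guesses are frequent. Fano's inequality then needs
a proof of its own.

Neither the hypothesis nor the conclusion of the theorem mentions a guess, and
the proof can do without one. Give a task on which the solver has loss $d$ the
weight $K^{-d/\delta}$. Separation makes these weights sum to less than $2$.
Comparing them with the posterior over tasks, by concavity of the logarithm,
gives the theorem with exactly its original constants.

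\begin{panel}{Example 1: Eight tasks and a short menu of prompts.}
Suppose eight tasks are equally likely, and the losses of any prediction on any
two of them total at least $2\delta$. Then seven of the eight weights are at most
$1/8$, and the last is at most $1$. If the User has two prompts to choose from,
we may take $B=\log2$, and Theorem~\ref{thm:floor} gives risk at least
$\delta/3$. With four prompts it gives nothing. Theorem~\ref{thm:sharp} gives at
least $0.64\,\delta$ and $0.28\,\delta$ respectively.
\end{panel}

\section{Main Results}

\textbf{A direct proof of the expressivity floor.}
Theorem~\ref{thm:floor} is the expressivity floor of~\cite{MMW}, for arbitrary
representation spaces, unbounded losses and every sample size. Its proof is our
main contribution. It is given in full below the statement and uses no lemma.
The Jensen step is classical in rate--distortion theory
(Section~\ref{sec:related}). The simplification lies in choosing weights for
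which that step alone finishes the argument.

\textbf{The exact floor.}
Changing the weights gives the optimal bound under the same hypotheses
(Theorem~\ref{thm:sharp}). This is a by-product, and Theorem~\ref{thm:floor} does
not depend on it.

\textbf{The combined negative result.}
For completeness we also derive the objective floor and the finite-sample
negative result \cite[Theorems~2 and~6]{MMW}. These two arguments are essentially
those of~\cite{MMW}.

\subsection*{Preliminaries}

Logarithms are natural, $[u]_+=\max\{u,0\}$, and all maps are measurable. Let $U$
be uniform on $\{1,\dots,K\}$, let $Z$ be any random element, and put
$p_i=\mathbb P(U=i\mid Z)$. The joint law of $(U,Z)$ has density $Kp_U$ with
respect to the product of its marginals. So the definition of mutual information
reads
\begin{equation}\label{eq:mi}
I(U;Z)=\E\log(Kp_U).
\end{equation}
Here $p_U>0$ almost surely, and $\log p_U$ is integrable because $p\log p$ is
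bounded on $[0,1]$. The only tool we need for Theorem~\ref{thm:floor} is Jensen's
inequality $\E\log W\le\log\E W$ for a positive random variable $W$.

\section{Prompt-Conditioned Prediction}\label{sec:model}

We use the model of~\cite{MMW}. A task $\Theta\sim P_{\mathrm{meta}}$ is drawn.
Each task $\theta$ has an input law $\mu_\theta$ and an ideal predictive law
$P_\theta(\cdot\mid x)$. The User sends a prompt $C\sim\Pi(\cdot\mid\Theta)$. The
Interpreter, which may also see support data $S$ of size $N$, produces a rewrite
$\hat C\sim\pi_R(\cdot\mid C,S)$ for the Solver.

\paragraph{Loss formulation.}
Fix any admissible System. Its \emph{effective representation} is the random
element $Z$ that determines the prediction being scored, and we write that
prediction as $Q_Z(\cdot\mid x)$. The loss and the User risk are
\begin{equation}\label{eq:risk}
d(\theta,z)=\E_{x\sim\mu_\theta}\KL\big(P_\theta(\cdot\mid x)\,\|\,Q_z(\cdot\mid x)\big)\in[0,\infty],
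\qquad
\Rusr(\Pi)=\E\,d(\Theta,Z).
\end{equation}

\paragraph{The choice of $Z$.}
This is the meaning $Z$ has in the task-confusion lemma and in Example~1
of~\cite{MMW}. If rewriting is deterministic, or each random rewrite is scored
separately, then $Z$ is $\hat C$, or $(\hat C,S)$ when the Solver sees $S$. The
loss formulation of~\cite{MMW} averages predictions over rewrites before scoring
them. That case is covered by taking $Z$ to be $(C,S)$, or just the law of the
Solver's input given $(C,S)$.

One cannot score the averaged prediction while counting only the information in
one sampled rewrite. Under that reading the floor is false, as
Appendix~\ref{app:example} shows. The appendix proof in~\cite{MMW} opens by
bounding the averaged predictor's loss below by a mean per-rewrite loss, although
convexity of $\KL$ points the other way. Wherever that opening step is valid,
Theorem~\ref{thm:floor} supplies the rest.

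\section{Population-Level Misalignment Bounds}

Let $\Theta_0=\{\theta_1,\dots,\theta_K\}$ with $K\ge2$. The following is
\cite[Assumption~1]{MMW}, which we need only for the System at hand.

\begin{assumption}[Task separation]\label{ass:sep}
For some $\delta>0$, we have $d(\theta_i,z)+d(\theta_j,z)\ge2\delta$ for all $z$
and all $i\ne j$.
\end{assumption}

\begin{theorem}[Expressivity floor; Theorem~1 of~\cite{MMW}]\label{thm:floor}
Let $P_{\mathrm{meta}}(\Theta_0)=\alpha>0$, let $\Theta$ be uniform given
$\Theta\in\Theta_0$, and let Assumption~\ref{ass:sep} hold. If
$I(\Theta;Z\mid\Theta\in\Theta_0)\le B$, then
\[
\Rusr(\Pi)\ \ge\ Y_{\mathrm{expr}}:=\alpha\delta\left[1-\frac{B+\log2}{\log K}\right]_+ .
\]
This holds at every $N$, hence also for $\liminf_{N\to\infty}\Rusr(\Pi)$. The
floor is positive when $B<\log K-\log2$.
\end{theorem}

\begin{proof}
Condition on $\Theta\in\Theta_0$ throughout. Write $\Theta=\theta_U$,
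$p_i=\mathbb P(U=i\mid Z)$, $d_i=d(\theta_i,Z)$ and $D=\E\,d_U$. Losses are
nonnegative, so $\Rusr(\Pi)\ge\alpha D\ge0$, and we may assume $D<\infty$.

Put $w_i=K^{-d_i/\delta}$. At most one $d_i$ is below $\delta$, so
$\sum_iw_i\le1+(K-1)/K<2$. By~\eqref{eq:mi} and Jensen's inequality,
\begin{equation}\label{eq:main}
\Big(1-\frac D\delta\Big)\log K-B
\ \le\ \E\log\frac{w_U}{p_U}
\ \le\ \log\E\sum_{i:\,p_i>0}p_i\,\frac{w_i}{p_i}
\ \le\ \log2 .
\end{equation}
Hence $D\ge\delta\big(1-(B+\log2)/\log K\big)$.
\end{proof}

\begin{panel}{Interpretation of Theorem~\ref{thm:floor}}
The bound $\sum_iw_i/2<1$ is Kraft's inequality~\cite{CT} for the idealised code
lengths $\log2+(d_i/\delta)\log K$. A prediction therefore supplies a code for
the tasks, in which tasks that it serves well have short descriptions. At least
$\log K-B$ nats of uncertainty about the task survive the prompt. The average
description must be at least that long, so the average loss must be large.

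The proof does not conceal an appeal to Fano's inequality. It uses only that at
most one loss is below $\delta$. With $\delta=1$ and
$d_i=\mathbf 1\{i\ne\hat U(Z)\}$, the same lines prove the form of Fano's
inequality applied in~\cite{MMW}. The whole theorem thus takes no more work than
this one ingredient of its earlier proof.
\end{panel}

Separation also says that a very small loss on one task pushes all other losses
towards $2\delta$. Using this in the bound on the weights gives the exact floor.

\begin{theorem}[Exact expressivity floor]\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:floor}, with $K\ge3$ and
$0\le B<\log K$,
\begin{equation}\label{eq:sharp}
\Rusr(\Pi)\ \ge\ \alpha\delta\sup_{0<t\le1/(K-1)}
\frac{\log K-B-\log\big(1+(K-1)t^2\big)}{\log(1/t)}\ >\ 0 .
\end{equation}
For all such $K,B,\alpha,\delta$, some task family and System attain this bound.
In particular, $t=1/(K-1)$ gives
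\[
\Rusr(\Pi)\ \ge\ \alpha\delta\Big(1-\frac{B}{\log(K-1)}\Big),
\]
which is itself attained whenever $B\le(1-2/K)\log(K-1)$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. We turn to the second floor
of~\cite{MMW}, which comes from restrictions on the System's outputs.

\begin{proposition}[Objective floor; Theorem~2 of~\cite{MMW}]\label{prop:obj}
Suppose that the prediction at input $x$ and prompt $c$ always lies in a nonempty
set $\mathcal P_{\mathrm{safe}}(x,c)$. For a fresh input $X\sim\mu_\Theta$, let
\[
\Delta=\inf_{Q\in\mathcal P_{\mathrm{safe}}(X,C)}\KL\big(P_\Theta(\cdot\mid X)\,\|\,Q\big).
\]
Then $\Rusr(\Pi)\ge Y_{\mathrm{obj}}:=\E\Delta\ge\varepsilon\,\mathbb P(\Delta\ge\varepsilon)$
for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Take expectations in
$\KL(P_\Theta(\cdot\mid X)\|Q_Z(\cdot\mid X))\ge\Delta\ge\varepsilon\mathbf 1\{\Delta\ge\varepsilon\}$.
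\end{proof}

When both sets of hypotheses hold, the risk is at least
$Y:=\max\{Y_{\mathrm{expr}},Y_{\mathrm{obj}}\}$.

\section{Generalisability Analysis}

A population floor also limits what a finite evaluation can report. Draw $M$
tasks independently, together with their support data. Let $L_m(c)$ be the
population loss of prompt $c$ on task $m$, and let $\hat L_m(c)$ be its estimate
from $N$ fresh samples. Write $\bar L$ and $\hat L$ for their averages over $m$,
and put $L(c)=\E L_m(c)$. A distribution $\tilde Q$ over prompts has population
risk $\E_{\tilde Q}L$ and empirical risk $\E_{\tilde Q}\hat L$. We consider those
$\tilde Q$ under which $L$, $\bar L$ and $\hat L$ are integrable. Nothing changes
if $c$ indexes a task-dependent prompting rule. Fix a prior $P_U$ over prompts.

\begin{assumption}[Exponential moments]\label{ass:mom}
For $\bullet\in\{\mathrm t,\mathrm e\}$, there are a convex
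$F_\bullet:\mathbb R^2\to\mathbb R$ and a nondecreasing $G_\bullet$ such that
$F_\bullet(a,b)\le u$ implies $a\le b+G_\bullet(u)$. Moreover, for each $m$,
\[
\E\,\E_{P_U}e^{NF_{\mathrm t}(L_m,\hat L_m)}\le C_{\mathrm t},
\qquad
\E\,\E_{P_U}e^{MF_{\mathrm e}(L,\bar L)}\le C_{\mathrm e}.
\]
\end{assumption}

These are the conditions used to obtain the bound in \cite[Theorem~5]{MMW}. The
second moment bound comes there from sub-Gaussianity, as we recall in
Appendix~\ref{app:finite}.

\begin{corollary}[Negative result; cf.\ Theorem~6 of~\cite{MMW}]\label{cor:finite}
Let Assumption~\ref{ass:mom} hold and let $\eta\in(0,1)$. With probability at
least $1-\eta$, every $\tilde Q$ that meets the hypotheses of
Theorem~\ref{thm:floor} and Proposition~\ref{prop:obj}, and has
$\kappa:=\KL(\tilde Q\|P_U)<\infty$, satisfies
\[
\E_{\tilde Q}\hat L\ \ge\ Y
-G_{\mathrm t}\Big(\frac{\kappa+\log(2C_{\mathrm t}/\eta)}N\Big)
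-G_{\mathrm e}\Big(\frac{\kappa+\log(2C_{\mathrm e}/\eta)}M\Big).
\]
\end{corollary}

For $F_\bullet(a,b)=\lambda_\bullet(a-b)^2$ we have
$G_\bullet(u)=\sqrt{u/\lambda_\bullet}$. Both penalties then vanish as
$M,N\to\infty$ with $\kappa=o(\min\{M,N\})$. The first penalty lacks the $\log M$
term of~\cite{MMW}, because we average over tasks instead of taking a union
bound.

\section{Related Works}\label{sec:related}

\paragraph{Fano's Method.}
The model and Theorem~\ref{thm:floor} are due to Mguni, Ma and Wang~\cite{MMW}.
The underlying inequality is the usual Fano bound for separated
losses~\cite{SC}. Han~\cite{Han} states it under the same pairwise condition and
also proceeds by reduction to testing. The textbook proof of Fano's
inequality~\cite{CT} then introduces an error indicator, expands a joint entropy
in two ways, bounds two entropies and applies data processing.
Display~\eqref{eq:main} replaces both the reduction and this proof.

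\paragraph{Generalised Fano Inequalities.}
Duchi and Wainwright~\cite{DW} and Chen, Guntuboyina and Zhang~\cite{CGZ} work
with the event that the loss is small. The shortest earlier route to
Theorem~\ref{thm:floor} that we know applies Proposition~4 of Gerchinovitz,
M\'enard and Stoltz~\cite{GMS} to the disjoint events $\{d_i<\delta\}$. That
route thresholds the loss, passes to Bernoulli laws by joint convexity and data
processing, and bounds the binary entropy. Our proof needs none of these facts
about entropy or divergence. It also keeps the actual losses, which is what
allows Theorem~\ref{thm:sharp}.

\paragraph{Rate--Distortion and Change of Measure.}
Comparing a posterior with weights exponential in the loss is an old idea. The
Jensen step in~\eqref{eq:main} is the usual proof of Gibbs' inequality. It
underlies the source-coding converse~\cite{CT}, Shannon's lower
bound~\cite{Shannon} and the dual form of the rate--distortion
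function~\cite{Berger}. It is also well known to yield Fano's inequality, by
comparison with a law peaked at the decoded value. Zhang~\cite{Zhang} uses
inequalities of this kind for statistical lower bounds.

Closest to our argument is Majumdar's Theorem~5.1 in~\cite{Majumdar}. It uses the
Donsker--Varadhan inequality to bound Bayes risk through an exponential moment of
the loss, and our Jensen step proves its finite uniform case. That paper leaves
the moment to be computed case by case, and its Fano method for packings goes
through testing. What we add is that separation bounds the moment at once at the
exponent $(\log K)/\delta$, so that testing is unnecessary. The extremal channel
in Theorem~\ref{thm:sharp} is of the errors-and-erasures type familiar from
rate--distortion theory. We do not know of an earlier statement
of~\eqref{eq:sharp} for pairwise separated losses.

\paragraph{PAC--Bayes Meta-Learning.}
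Corollary~\ref{cor:finite} uses the standard two-level PAC--Bayes
argument~\cite{Rezazadeh}, as does~\cite{MMW}.

\section{Conclusion}

The expressivity floor follows from two facts: separated losses give weights of
total mass below $2$, and the logarithm is concave. Task identification plays no
part in the proof. The same comparison, with the best bound on the total mass,
determines the least risk compatible with a given separation and information
budget.

\appendix

\section{Additional Results}\label{app:example}

The next example shows why $Z$ must determine the prediction being scored, as
required in Section~\ref{sec:model}.

\begin{panel}{Example 2: Averaging over rewrites can remove the floor.}
Let $\Theta$ be uniform on $\{1,2,3\}$, with $P_\theta=\mathcal N(\theta,2)$ and
no inputs or support data. The User sends $C=\Theta$. The Interpreter draws
$\hat C\sim\mathcal N(C,1)$, and the Solver predicts $\mathcal N(\hat C,1)$.

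Each single rewrite has loss at least $(1-\log2)/2>1/8$ on every task. The
averaged prediction for a prompt $c\in\{1,2,3\}$ is $\mathcal N(c,2)$, with loss
$(\theta-c)^2/4$. So both kinds of prediction satisfy the separation condition
with $\delta=1/8$. Also,
\[
I(\Theta;\hat C)\le\E\,\KL\big(\mathcal N(\Theta,1)\,\|\,\mathcal N(2,1)\big)
=\tfrac13<\log3-\log2 .
\]
The floor computed from $I(\Theta;\hat C)$ is therefore positive. Yet the
averaged prediction equals $P_\Theta$ and has risk zero.
\end{panel}

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
\textbf{Step 1: the bound.}
Keep the notation and conditioning from the proof of Theorem~\ref{thm:floor}. Fix
$0<t\le1/(K-1)$, and now put $w_i=t^{d_i/\delta}$ and $s_t=1+(K-1)t^2$. Let
$a=\min\{1,\min_id_i/\delta\}$. The smallest loss is at least $a\delta$, and each
of the others is at least $(2-a)\delta$. Since $t^{2-a}\le t\le1/(K-1)$,
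\[
\sum_iw_i\ \le\ t^a+(K-1)t^{2-a}
\ =\ s_t-(1-t^a)\big(1-(K-1)t^{2-a}\big)\ \le\ s_t .
\]
As in~\eqref{eq:main},
\begin{equation}\label{eq:general}
\log K-I(U;Z)-\frac D\delta\log\frac1t\ =\ \E\log\frac{w_U}{p_U}\ \le\ \log s_t .
\end{equation}
This gives the first inequality in~\eqref{eq:sharp}. The supremum is positive
because its numerator tends to $\log K-B>0$ as $t\to0$.

\textbf{Step 2: attainment.}
Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $e_0=0$. For
$i=0,\dots,K$ set $P_{\theta_i}=Q_i=\mathcal N(\sqrt{2\delta}\,e_i,I_K)$, and let
the Interpreter copy the prompt. Then $d(\theta_i,z)=\delta\|e_i-e_z\|^2$. For
$i\ge1$ this is $0$ if $z=i$, is $\delta$ if $z=0$, and is $2\delta$ otherwise.
So Assumption~\ref{ass:sep} holds. Give the extra task $\theta_0$ mass $1-\alpha$
and the prompt $0$. It incurs no loss, so $\Rusr(\Pi)=\alpha D$.

On task $\theta_i$ with $i\ge1$, send $0$ with probability $r$, and send
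$j\in\{1,\dots,K\}$ with probability $(1-r)\,t^{d(\theta_i,j)/\delta}/s_t$.
Restrict $(t,r)$ to the connected set
\[
\big\{0<t\le\tfrac1{K-1},\ r=0\big\}\ \cup\ \big\{t=\tfrac1{K-1},\ 0\le r\le1\big\}.
\]
There the posterior is $p_i=w_i/s_t$. For $Z\ne0$ this follows by symmetry, and
for $Z=0$ it holds because $t/s_t=1/K$ when $t=1/(K-1)$. Hence
\eqref{eq:general} is an equality.

On this set $I(U;Z)$ is continuous, tends to $\log K$ as $t\to0$, and vanishes at
$r=1$. It therefore equals $B$ at some $(t,r)$. At that point $D/\delta$ equals
one of the fractions in~\eqref{eq:sharp}, and by Step~1 it equals their supremum.
Finally, at $t=1/(K-1)$ and $r=0$ we have $D=2\delta/K$, so
$I(U;Z)=(1-2/K)\log(K-1)$. Every smaller $B$ is reached with the same $t$ by
increasing $r$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

\begin{proof}
Put $f=NF_{\mathrm t}(\bar L,\hat L)$. Since $e^{NF_{\mathrm t}}$ is convex,
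averaging over $m$ gives $\E\,\E_{P_U}e^f\le C_{\mathrm t}$. By Markov's
inequality, $\E_{P_U}e^f\le2C_{\mathrm t}/\eta$ with probability at least
$1-\eta/2$. On this event, for every $\tilde Q$ with density
$\rho=d\tilde Q/dP_U$ and $\kappa<\infty$, Jensen's inequality gives
\[
NF_{\mathrm t}\big(\E_{\tilde Q}\bar L,\E_{\tilde Q}\hat L\big)-\kappa
\ \le\ \E_{\tilde Q}\log\frac{e^f}{\rho}
\ \le\ \log\E_{P_U}e^f
\ \le\ \log\frac{2C_{\mathrm t}}\eta .
\]
So $\E_{\tilde Q}\bar L-\E_{\tilde Q}\hat L$ is at most the first penalty. The
same argument with $f=MF_{\mathrm e}(L,\bar L)$ bounds
$\E_{\tilde Q}L-\E_{\tilde Q}\bar L$ by the second penalty, again with
probability at least $1-\eta/2$. Add the two bounds and use
$\E_{\tilde Q}L\ge Y$.
\end{proof}

\paragraph{The sub-Gaussian case.}
Suppose, as in~\cite{MMW}, that $L_m(c)-L(c)$ is $\sigma^2$-sub-Gaussian for each
$c$, and that $F_{\mathrm e}(a,b)=\lambda(a-b)^2$ with $0<2\lambda\sigma^2<1$.
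Then $V=\sqrt M\,(L(c)-\bar L(c))$ is also $\sigma^2$-sub-Gaussian. For an
independent standard normal $g$, the usual computation gives
\[
\E e^{\lambda V^2}=\E e^{\sqrt{2\lambda}\,gV}\le\E e^{\lambda\sigma^2g^2}
=(1-2\lambda\sigma^2)^{-1/2}.
\]
Averaging over $c\sim P_U$ yields the second moment bound in
Assumption~\ref{ass:mom}.

\end{document}
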